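# Characterizing the Relevant Nodes Without Induction on Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Peña et al. (2006) proved that, under strict positivity, composition and weak transitivity, a node is relevant to a set of targets iff a chain of marginal dependencies joins it to a target. We give a short proof from the basic properties of independence. Earlier proofs carry a dependence along a shortest path by induction. We replace this with a single step: an irrelevant set stays irrelevant when all the nodes that depend on it are added.

## 1 INTRODUCTION

Suppose that a database records thousands of variables $\mathbf{U}$, such as gene expression levels, and that a model is wanted only to answer queries $p(\mathbf{T}|\mathbf{Z}=\mathbf{z})$ about some targets $\mathbf{T}$. One would like to discard beforehand a maximal set $\mathbf{I}$ of nodes that never affect the answer. The remaining non-target nodes $\mathbf{R}$ are the relevant ones. The main result of Peña et al. (2006), their Theorem 3, says that marginal independence tests suffice to find them. If $p$ is strictly positive and satisfies composition and weak transitivity, then $\mathbf{R}$ consists of the nodes joined to $\mathbf{T}$ by a chain of marginal dependencies.

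We give a simpler proof of this result. The difficulty is to show that a node with a chain is relevant. We observe that $\mathbf{I}$, enlarged by all the nodes that are marginally dependent on it, is still irrelevant. Since $\mathbf{I}$ is maximal, there are no such nodes, and so no chain can leave $\mathbf{I}$.

We know of three earlier proofs. Peña et al. (2006) pass to the minimal undirected independence map and remove the interior nodes of a shortest path one at a time, maintaining three families of dependence and independence statements. Nilsson et al. (2007) give, for a single target, the simplest earlier proof known to us. They take a shortest chain, use the independencies that its minimality implies, and show by induction on its length that its ends are dependent given its interior. Peña (2013, Theorem 5.1) proves a more general criterion for reading dependencies from covariance graphs, also by induction on path length, and the result follows by applying it to a shortest chain. Our proof differs from these in two ways. First, it selects no path and constructs no conditioning set that exhibits a dependence, so it has no induction hypothesis to formulate and maintain. Second, it works directly from the maximality of $\mathbf{I}$, so the uniqueness and the node-by-node description of $\mathbf{I}$ are consequences rather than prerequisites. The easy half of the argument, that the nodes without a chain are irrelevant, is the same as in Peña et al. (2006). The question of when irrelevance splits a domain into two independent parts goes back to Geiger and Heckerman (1990), who studied it under other assumptions by induction on the number of variables.

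## 2 PRELIMINARIES

The material in this section is standard (Pearl 1988, Studený 2005). Let $p$ be a probability distribution over a finite set of random variables $\mathbf{U}$, also called nodes. We identify a node with its singleton and write unions by juxtaposition. Unions are taken before set differences. For disjoint sets, $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}$ means that $\mathbf{X}$ and $\mathbf{Y}$ are independent given $\mathbf{Z}$ in $p$. We omit $\mathbf{Z}$ when it is empty. The statement is always true when $\mathbf{X}$ or $\mathbf{Y}$ is empty.

Independence is symmetric in $\mathbf{X}$ and $\mathbf{Y}$, which we use without mention. Every distribution also has the following properties, where all the sets are disjoint.

- Decomposition: $\mathbf{X}\perp\mathbf{YW}|\mathbf{Z}$ implies $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}$.
- Weak union: $\mathbf{X}\perp\mathbf{YW}|\mathbf{Z}$ implies $\mathbf{X}\perp\mathbf{Y}|\mathbf{ZW}$.
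- Contraction: $\mathbf{X}\perp\mathbf{Y}|\mathbf{ZW}$ and $\mathbf{X}\perp\mathbf{W}|\mathbf{Z}$ imply $\mathbf{X}\perp\mathbf{YW}|\mathbf{Z}$.

The next two properties are assumptions on $p$.

- Composition: $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}$ and $\mathbf{X}\perp\mathbf{W}|\mathbf{Z}$ imply $\mathbf{X}\perp\mathbf{YW}|\mathbf{Z}$.
- Weak transitivity: for a node $W\notin\mathbf{XYZ}$, if $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}$ and $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}W$, then $\mathbf{X}\perp W|\mathbf{Z}$ or $W\perp\mathbf{Y}|\mathbf{Z}$.

## 3 CHARACTERIZING THE RELEVANT NODES

Fix $\mathbf{T}\subseteq\mathbf{U}$. Following Peña et al. (2006), call $\mathbf{A}\subseteq\mathbf{U}\setminus\mathbf{T}$ *irrelevant* if $\mathbf{A}\perp\mathbf{T}|\mathbf{Z}$ for all $\mathbf{Z}\subseteq\mathbf{U}\setminus\mathbf{TA}$. The empty set is irrelevant, so some irrelevant set is maximal under inclusion. Let $\mathbf{I}$ be any such set, and let $\mathbf{R}=\mathbf{U}\setminus\mathbf{TI}$. We do not assume that $\mathbf{I}$ is unique. The following theorem is the step that replaces the induction on paths.

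**Theorem 1** *If $p$ satisfies composition and weak transitivity, then $\mathbf{I}\perp W$ for every node $W\notin\mathbf{I}$.*

**Proof:** Let $\mathbf{D}=\{W\notin\mathbf{I}:\mathbf{I}\not\perp W\}$. It contains no target, by $\mathbf{I}\perp\mathbf{T}$ and decomposition. Take any $\mathbf{Z}\subseteq\mathbf{U}\setminus\mathbf{TID}$. Each node in $\mathbf{Z}$ is independent of $\mathbf{I}$, so $\mathbf{I}\perp\mathbf{Z}$ by composition.

Let $W\in\mathbf{D}$. Since $\mathbf{I}$ is irrelevant, $\mathbf{I}\perp\mathbf{T}|\mathbf{Z}$ and $\mathbf{I}\perp\mathbf{T}|\mathbf{Z}W$. By weak transitivity,

$$\mathbf{I}\perp W|\mathbf{Z}\qquad\text{or}\qquad W\perp\mathbf{T}|\mathbf{Z}.$$

The former, together with $\mathbf{I}\perp\mathbf{Z}$, would give $\mathbf{I}\perp W$ by contraction and decomposition. So the latter holds for every $W\in\mathbf{D}$, and composition gives $\mathbf{ID}\perp\mathbf{T}|\mathbf{Z}$. Thus $\mathbf{ID}$ is irrelevant, and $\mathbf{D}=\emptyset$ because $\mathbf{I}$ is maximal. □

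A *chain* for a node $X_1\notin\mathbf{T}$ is a sequence $X_1,\ldots,X_n$ such that $X_n\in\mathbf{T}$ and, for all $i<n$, $X_i\notin\mathbf{T}$ and $X_i\not\perp X_{i+1}$. The following is Theorem 3 in Peña et al. (2006), without the assumption of strict positivity.

**Theorem 2** *If $p$ satisfies composition and weak transitivity, then a node in $\mathbf{U}\setminus\mathbf{T}$ belongs to $\mathbf{R}$ iff it has a chain.*

**Proof:** Let $\mathbf{J}$ be the set of nodes in $\mathbf{U}\setminus\mathbf{T}$ that have no chain. By Theorem 1 and decomposition, no node in $\mathbf{I}$ is marginally dependent on a node outside $\mathbf{I}$. Hence $\mathbf{I}\subseteq\mathbf{J}$.

No node in $\mathbf{J}$ is marginally dependent on a target or on a node with a chain, since it would then have a chain itself. So $\mathbf{J}\perp\mathbf{U}\setminus\mathbf{J}$ by composition, and $\mathbf{J}$ is irrelevant by decomposition and weak union. Since $\mathbf{I}$ is maximal, $\mathbf{I}=\mathbf{J}$. □

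This completes the proof of the main result. It also shows that $\mathbf{I}$ is unique, because every maximal irrelevant set equals $\mathbf{J}$. Moreover, a node $X\notin\mathbf{T}$ is in $\mathbf{I}$ iff $X\perp\mathbf{T}|\mathbf{Z}$ for all $\mathbf{Z}\subseteq\mathbf{U}\setminus\mathbf{T}X$. Indeed, a node with this property lies in a maximal irrelevant set, and every node in $\mathbf{J}$ has the property by decomposition and weak union applied to $\mathbf{J}\perp\mathbf{U}\setminus\mathbf{J}$. So Theorem 2 holds equally if relevance is defined one node at a time.

Peña et al. (2006) also consider queries that always condition on some context nodes $\mathbf{C}\subseteq\mathbf{U}\setminus\mathbf{T}$. Let $\mathbf{I}(\mathbf{C})$ be maximal among the sets $\mathbf{A}\subseteq\mathbf{U}\setminus\mathbf{TC}$ such that $\mathbf{A}\perp\mathbf{T}|\mathbf{ZC}$ for all $\mathbf{Z}\subseteq\mathbf{U}\setminus\mathbf{TCA}$. Let $\mathbf{R}(\mathbf{C})$ be the rest of $\mathbf{U}\setminus\mathbf{TC}$. The same proof covers this case.

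**Theorem 3** *If $p$ satisfies composition and weak transitivity, then a node $X_1\notin\mathbf{TC}$ belongs to $\mathbf{R}(\mathbf{C})$ iff there is a sequence $X_1,\ldots,X_n$ such that $X_n\in\mathbf{T}$ and, for all $i<n$, $X_i\notin\mathbf{TC}$ and $X_i\not\perp X_{i+1}|\mathbf{C}$.*

**Proof:** For disjoint subsets of $\mathbf{U}\setminus\mathbf{C}$, let $\mathbf{X}\perp_{\mathbf{C}}\mathbf{Y}|\mathbf{Z}$ mean $\mathbf{X}\perp\mathbf{Y}|\mathbf{ZC}$. Each property in section 2, stated for $\perp_{\mathbf{C}}$, is an instance of the same property for $\perp$. The proofs of Theorems 1 and 2 use nothing else, so they apply to $\perp_{\mathbf{C}}$. □

If the distributions $p(\mathbf{U}\setminus\mathbf{C}|\mathbf{C}=\mathbf{c})$ all have the same independencies, then $\perp_{\mathbf{C}}$ is the independence relation of each of them. This gives Theorem 4 in Peña et al. (2006).

## 4 DISCUSSION ON THE ASSUMPTIONS

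Section 3 does not use strict positivity. We do not claim this as an advantage of our argument, since the shortest-chain argument can be run without it too. The other two assumptions cannot be dropped, even for strictly positive distributions.

For composition, let $X$ and $Y$ be independent fair bits, and let the target $T$ be their sum modulo 2, flipped independently with probability $1/4$. Any two nodes are marginally independent, and dependent given the third. So weak transitivity holds vacuously, and $X$ is relevant but has no chain.

For weak transitivity, we add noise to an example of Geiger and Heckerman (1990). Let $X$ and $T$ be independent fair bits. Let $W$ be the four-valued node obtained from the pair $(X,T)$ by flipping each coordinate independently with probability $1/4$. The only non-trivial independencies are $X\perp T$ and $X\perp T|W$. So composition holds vacuously, and $X$ is irrelevant but has the chain $X,W,T$.

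Theorem 2 in Peña et al. (2006), on which their proof of the main result rests, characterizes $\mathbf{R}$ without assuming composition. We did not need it, but our argument proves it as well. A strictly positive distribution satisfies intersection: $\mathbf{X}\perp\mathbf{Y}|\mathbf{ZW}$ and $\mathbf{X}\perp\mathbf{W}|\mathbf{ZY}$ imply $\mathbf{X}\perp\mathbf{YW}|\mathbf{Z}$ (Pearl 1988). Repeated use of intersection gives

$$\mathbf{X}\perp Y\,|\,\mathbf{ZY}\setminus Y\ \text{ for all }Y\in\mathbf{Y}\quad\Longrightarrow\quad\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}.\tag{1}$$

Let $G$ be the undirected graph in which $X$ and $Y$ are adjacent iff $X\not\perp Y|\mathbf{U}\setminus XY$. For strictly positive $p$, this is the minimal undirected independence map of $p$ (Pearl 1988), so the following theorem includes theirs. Its proof mirrors section 3 through the known duality between composition and intersection (Matúš 1992, Malouche et al. 2013). We write it out in full.

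**Theorem 4** *If $p$ satisfies intersection and weak transitivity, then a node in $\mathbf{U}\setminus\mathbf{T}$ belongs to $\mathbf{R}$ iff a path in $G$ joins it to a target.*

**Proof:** Let $\mathbf{D}$ be the set of nodes $W\notin\mathbf{I}$ with $\mathbf{I}\not\perp W|\mathbf{U}\setminus\mathbf{I}W$, and let $\mathbf{N}=\mathbf{U}\setminus\mathbf{ID}$. Weak union applied to $\mathbf{I}\perp\mathbf{T}|\mathbf{R}$ gives $\mathbf{T}\subseteq\mathbf{N}$. By (1),

$$\mathbf{I}\perp\mathbf{N}|\mathbf{D}.\tag{2}$$

Take any $\mathbf{Z}\subseteq\mathbf{N}\setminus\mathbf{T}$. Let $W\in\mathbf{D}$ and $\mathbf{S}=\mathbf{ZD}\setminus W$. Since $\mathbf{I}$ is irrelevant, weak transitivity gives $\mathbf{I}\perp W|\mathbf{S}$ or $W\perp\mathbf{T}|\mathbf{S}$. By (2) and weak union, $\mathbf{I}\perp(\mathbf{N}\setminus\mathbf{Z})|\mathbf{S}W$. Together with this, the first alternative would give $\mathbf{I}\perp W|\mathbf{U}\setminus\mathbf{I}W$ by contraction and weak union. So the second holds for every $W\in\mathbf{D}$, and $\mathbf{D}\perp\mathbf{T}|\mathbf{Z}$ by (1). Contraction with $\mathbf{I}\perp\mathbf{T}|\mathbf{ZD}$ gives $\mathbf{ID}\perp\mathbf{T}|\mathbf{Z}$. Thus $\mathbf{ID}$ is irrelevant, and $\mathbf{D}=\emptyset$.

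Now (2) reads $\mathbf{I}\perp\mathbf{U}\setminus\mathbf{I}$, so no edge of $G$ leaves $\mathbf{I}$, by weak union. Hence $\mathbf{I}\subseteq\mathbf{J}$, where $\mathbf{J}$ is the union of the connected components of $G$ that contain no target. Since no edge leaves $\mathbf{J}$, (1) gives $X\perp(\mathbf{U}\setminus\mathbf{J})|\mathbf{J}\setminus X$ for every $X\in\mathbf{J}$. A second use of (1) gives $\mathbf{J}\perp\mathbf{U}\setminus\mathbf{J}$. So $\mathbf{J}$ is irrelevant by decomposition and weak union, and $\mathbf{I}=\mathbf{J}$ by maximality. □

## 5 AN EXAMPLE

The following example shows what the proof avoids. Let $E_0,\ldots,E_{n+1}$ be independent standard Gaussian variables, where $n\geq 2$. Let the nodes be $X_i=E_i+E_{i+1}$ for $0\le i\le n$, with target $X_0$. Their distribution is a regular Gaussian, so it satisfies composition and weak transitivity (Studený 2005). The node $X_n$ has the chain $X_n,\ldots,X_0$ and is therefore relevant. However, for $0<k<n$, the nodes before $X_k$ are jointly independent of those after it. So the only conditioning set that makes $X_n$ dependent on the target is the whole of $\{X_1,\ldots,X_{n-1}\}$. The shortest-chain argument builds this set one node at a time.

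Our proof never has to find this set. If $\mathbf{I}$ were non-empty, let $X_k$ be its node of least index. Then $X_{k-1}$ would lie outside $\mathbf{I}$ and be marginally dependent on it, which Theorem 1 forbids.

## 6 CONCLUSIONS

We have proved the characterization of the relevant nodes of Peña et al. (2006) at full strength, for any set of targets and directly from the properties of independence. The proof rests on one observation: the nodes that depend on an irrelevant set can be absorbed into it, so a maximal irrelevant set has none. The same observation gives the version with context nodes and, in dual form, the characterization by the minimal undirected independence map. The earlier proofs also name a conditioning set that exhibits the relevance of each node. Ours does not, and the characterization does not require one.
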